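\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\knn}{$k$NN}
\newcommand{\tO}{\widetilde O}
\newcommand{\topk}{\operatorname{top}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ytest}{y_{\mathrm{test}}}

\title{Banzhaf-Based Data Valuation for Weighted\\ $k$-Nearest Neighbors Classification in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Banzhaf value scores a training point by its average effect on a model over all subsets of the other points. For a weighted $k$-nearest neighbor (\knn) classifier with two classes, Zhang, Oettershagen, Wang and Gionis compute the exact values of all $n$ points with $O(Wkn^2)$ arithmetic operations, where $W$ is the sum of the $k$ largest weights. Lyu and Peng have since removed one factor of $n$, which leaves a cost proportional to the product $nW$. We replace this product by a sum. Our deterministic algorithm uses $\tO(nk+k^2W)$ operations, and $O(n+W\log^2W\log\log W)$ for fixed $k$. It also computes Shapley values and other semivalues. The algorithm relies on a standard property of the model, namely that weights do not increase with distance. Under the Strong Exponential Time Hypothesis, we prove that the exponent of $W$ is optimal, and that without this property the product $nW$ is essentially unavoidable. We also give an $O(n)$ algorithm for unweighted \knn{} with any $k$, and an $\tO(Wkn)$ algorithm for the weighted plurality vote with any number of classes.
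\end{abstract}

\section{Introduction}

Data valuation asks how much each training point contributes to a learned model. The answer is used to price data, to select it and to clean it. A common approach treats the points as players in a cooperative game whose payoff is the accuracy of the model. Each point then receives its Shapley value~\cite{ghorbani,jia} or its Banzhaf value~\cite{banzhaf,wangjia}. Both are averages over exponentially many subsets, so exact computation is possible only for models with special structure. The \knn{} classifier is the best-known such model.

For weighted \knn{} with two classes and hard labels, Zhang et al.~\cite{zhang} compute all Banzhaf values by dynamic programming (DP) in $O(Wkn^2)$ operations. Their algorithm builds a separate table for each point. Lyu and Peng~\cite{lyu} share one table among all points. For weights in $\{1,\dots,L\}$ they need $O(Lk^2n)$ operations, for the Shapley value and for other semivalues. Since $W\le kL$, this bound is at best $O(Wkn)$. To our knowledge it is the fastest known. Both algorithms sweep a table of width $W$ at least once for every training point, so the size of the dataset and the resolution of the weights multiply.

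We show that these two costs can be added instead. In the model of~\cite{zhang}, the weight of a point is a non-increasing function of its distance to the test point. Consecutive points in the distance order therefore tend to have similar weights, and a block of them needs only a narrow table. The widths of these tables sum to $O(W)$, plus a constant per block, over any partition into blocks. We merge the tables along a binary tree and obtain all $n$ values from one backward pass. Table~\ref{tab:bounds} compares the bounds, with $\tO$ hiding factors polylogarithmic in $n$ and $W$. Our results are as follows.

\begin{itemize}
\item Our main result computes all exact Banzhaf values of a weighted \knn{} classifier with $\tO(nk+k^2W)$ operations (Theorem~\ref{thm:main}). For fixed $k$ the bound is $O(n+W\log^2W\log\log W)$. A simpler version, preferable when $k>\sqrt n$, uses $\tO(nW)$ operations (Theorem~\ref{thm:basic}). Both apply to the Shapley value as well.

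\item Under the Strong Exponential Time Hypothesis (SETH), no bound $O(n^cW^{1-\varepsilon})$ holds for all fixed $k$ (Theorem~\ref{thm:lbW}). As there are $n$ values to output, the exponents of both $n$ and $W$ in our bound are optimal.

\item Under SETH, the order of the weights is essential. If they may come in any order, no bound $O((n+W)^{2-\varepsilon})$ holds for all fixed $k$ in the cost model of our algorithm (Theorem~\ref{thm:lbnW}).

\item For unweighted \knn{} we reduce the $O(nk^2)$ bound of~\cite{zhang} to $O(n)$ (Theorem~\ref{thm:unweighted}), by adapting an argument of Bax~\cite{bax} for Shapley values.

\item For more than two classes, earlier algorithms for weighted \knn~\cite{wang,zhang} replace the plurality vote by an average of two-class games. We compute the values of the plurality vote itself with $\tO(Wkn)$ operations (Theorem~\ref{thm:multi}).
\end{itemize}

\begin{table}[t]
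\centering
\caption{Arithmetic operations for the exact hard-label values of all points, for one test point and after sorting. Here $L$ is the number of weight levels, so $W\le kL$.}
\label{tab:bounds}
\smallskip
\begin{tabular}{llll}
\toprule
Classifier & Value & Operations & Source\\
\midrule
Weighted, two classes & Shapley & $O(Lk^2n^2)$ & Wang et al.~\cite{wang}\\
 & Banzhaf & $O(Wkn^2)$ & Zhang et al.~\cite{zhang}\\
 & semivalues & $O(Lk^2n)$ & Lyu and Peng~\cite{lyu}\\
 & semivalues & $\tO(\min\{nk+k^2W,\ nW\})$ & Theorems~\ref{thm:main} and~\ref{thm:basic}\\
\midrule
Unweighted, two classes & Banzhaf & $O(nk^2)$ & Zhang et al.~\cite{zhang}\\
 & Banzhaf & $O(n)$ & Theorem~\ref{thm:unweighted}\\
\midrule
Weighted, plurality vote & semivalues & $\tO(Wkn)$ & Theorem~\ref{thm:multi}\\
\bottomrule
\end{tabular}
\end{table}

The narrow tables adapt a device that Koiliaris and Xu~\cite{koiliaris} introduced for Subset Sum. The backward pass is that of Baur and Strassen~\cite{baur}. The paper is theoretical and reports no experiments.

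Section~\ref{sec:prelim} defines the problem and states the lower bounds. Section~\ref{sec:alg} develops the algorithms for two classes, and Section~\ref{sec:multi} treats many classes. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:conclusion} lists open questions. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

We define the values, the \knn{} game and the cost model, and then state the lower bounds. We write $[n]=\{1,\dots,n\}$, and logarithms have base two. For a vector $u$ and a set $T$, let $u(T)=\sum_{i\in T}u_i$ and $u^T=\prod_{i\in T}u_i$.

\subsection{Banzhaf and Shapley values}

Let $v:2^{[n]}\to\mathbb R$ be a game and let $\mu$ be a probability measure on $[0,1]$. Put $M(s,t)=\int p^s(1-p)^t\,d\mu(p)$. The \emph{semivalue}~\cite{dubey} of player $i$ is
\begin{equation}\label{eq:semi}
\psi_i=\sum_{S\subseteq[n]\setminus\{i\}}M(|S|,\,n-1-|S|)\,\bigl[v(S\cup\{i\})-v(S)\bigr].
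\end{equation}
This is the expected marginal contribution of $i$ when $p$ is drawn from $\mu$ and every other player joins $S$ independently with probability $p$.

The point mass at $1/2$ gives the \emph{Banzhaf value} $\beta_i$, with $M(s,t)=2^{-s-t}$. The uniform measure gives the \emph{Shapley value}, with $M(s,t)=s!\,t!/(s+t+1)!$. We write $\eta_i=2^{n-1}\beta_i$. If $v$ takes values in $\{0,1\}$, then $\eta_i$ is an integer with $|\eta_i|\le2^{n-1}$.

\subsection{The \knn{} classification game}

We use the model of~\cite{zhang}. Fix one test point with label $\ytest$; the values for a test set follow by averaging. Number the $n\ge2$ training points by increasing distance to the test point, with ties broken by a fixed rule. Point $i$ has a label $y_i$ and an integer weight $w_i\ge0$. The weight is a non-increasing function of the distance, so
\begin{equation}\label{eq:mono}
w_1\ge w_2\ge\dots\ge w_n .
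\end{equation}
We call such weights \emph{monotone}, and we speak of \emph{arbitrary} weights when \eqref{eq:mono} is dropped. Let $1\le k\le n$, and let $W\ge1$ be the sum of the $k$ largest weights.

For $S\subseteq[n]$, let $\topk(S)$ consist of its $\min\{k,|S|\}$ smallest elements. We set $v(S)=1$ if $\ytest$ has strictly more weight in $\topk(S)$ than every other label, and $v(S)=0$ otherwise. In particular $v(\emptyset)=0$. With two classes, give point $i$ the sign $\sigma_i=1$ if $y_i=\ytest$ and $\sigma_i=-1$ if not. Then
\begin{equation}\label{eq:game}
v(S)=\ind\{a(\topk(S))>0\},\qquad\text{where } a_i=\sigma_iw_i .
\end{equation}
Our weighted algorithms also allow $\sigma_i=0$, for a point that occupies a place among the neighbors but does not vote. They therefore cover each of the two-class games whose average is used in~\cite{zhang} for multi-class data.

\subsection{Cost model and algebraic tools}
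\label{sec:model}

As in~\cite{lyu,wang,zhang}, we count arithmetic operations, and we do not count the initial sorting. A \emph{ring algorithm} runs on a word RAM with words of $O(\log(nW))$ bits and has extra registers that hold integers. It may load a word into a register, add, subtract or multiply registers, and output them. It never branches on a register or reads one back into a word. Each step is one operation.

Running a ring algorithm modulo $q$ yields its outputs modulo $q$. The choice $q=2^{n+1}$ determines every $\eta_i$, so exact Banzhaf values need only $(n+1)$-bit registers. The subset counts in~\cite{zhang} also have $\Theta(n)$ bits. If $q$ fits in $O(1)$ words, the number of operations is the ordinary running time, up to a constant factor.

A \emph{straight-line program} is a fixed sequence of additions, subtractions and multiplications, starting from variables and constants. Put $\lambda(d)=\log(4d)\log\log(4d)$. We use two classical results.

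\begin{fact}[Cantor and Kaltofen~\cite{cantor}]\label{fact:mult}
Two polynomials of degree less than $d$ over any commutative ring can be multiplied by a straight-line program of length $O(d\lambda(d))$, which can be generated in the same time.
\end{fact}

The same bound holds for Laurent polynomials in at most three variables whose exponents lie in a box with $d$ lattice points. Shift the exponents to start at zero, and encode each exponent vector as one integer in mixed radix, with radices twice the side lengths. No carries occur in the product.

\begin{fact}[Baur and Strassen~\cite{baur}]\label{fact:grad}
Given a straight-line program of length $\ell$ for a polynomial in $r$ variables, all $r$ partial derivatives at a given point can be evaluated with $O(\ell+r)$ additions, subtractions and multiplications, and as many other steps.
\end{fact}

The procedure is reverse-mode differentiation: run the program, keep its intermediate results, and apply the chain rule to its instructions from last to first.

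\subsection{Hardness of computing Banzhaf values for \knn{} classifiers}

SETH~\cite{impagliazzo} asserts that for every $\varepsilon>0$ there is an $r$ such that $r$-SAT on $N$ variables cannot be solved in $O(2^{(1-\varepsilon)N})$ time. It implies that the dependence on $W$ cannot be made sublinear, even at a polynomial cost in $n$.

\begin{theorem}\label{thm:lbW}
Assume SETH. For all $\varepsilon>0$ and $c\ge1$ there is a constant $k$ such that, for two classes and monotone weights, no algorithm computes the Banzhaf value $\beta_n$ in $O(n^cW^{1-\varepsilon})$ time. This remains true if arithmetic on $O(n)$-bit integers has unit cost.
\end{theorem}

The next theorem shows that an algorithm must use \eqref{eq:mono} in order to beat the product $nW$ by a polynomial factor.

\begin{theorem}\label{thm:lbnW}
Assume SETH. For every $\varepsilon>0$ there is a constant $k$ such that, for two classes and arbitrary weights, neither of the following tasks can be done in $O((n+W)^{2-\varepsilon})$ time on a word RAM:
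\begin{enumerate}
\item[(a)] computing $\eta_1,\dots,\eta_n$ modulo a given prime $q\le n$;
\item[(b)] computing all Shapley values within additive error $n^{-k-2}$.
\end{enumerate}
In particular, no ring algorithm computes $\eta_1,\dots,\eta_n$ with $O((n+W)^{2-\varepsilon})$ operations.
\end{theorem}

For monotone weights, both tasks take near-linear time (Corollary~\ref{cor:word}).

\section{Efficient computation of Banzhaf values for two classes}
\label{sec:alg}

We first express all values through the derivatives of one polynomial. We then evaluate this polynomial by a divide-and-conquer DP with $\tO(nW)$ operations. A change of state space lowers the cost to $\tO(nk+k^2W)$. The unweighted case comes last.

\subsection{One polynomial for all data points}

This subsection uses only that $v(S)=v(\topk(S))$ and $v(\emptyset)=0$, so it holds for any number of classes.

Call a nonempty set $T\subseteq[n]$ with $|T|\le k$ a \emph{neighborhood}. Its \emph{end} is $e(T)=\max T$ if $|T|=k$, and $e(T)=n$ otherwise. With this definition,
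\begin{equation}\label{eq:end}
\topk(S)=T\quad\Longleftrightarrow\quad S\cap[e(T)]=T .
\end{equation}
The \emph{type} of $T$ is the pair $(|T|,e(T))$. There are $n$ types: $(k,m)$ for $k\le m\le n$, and $(s,n)$ for $1\le s<k$. Let $C(s,m)$ be the sum of $v(T)$ over the neighborhoods of type $(s,m)$. For each type define
\[
\rho(s,m)=\begin{cases}M(s,m-s-1)&\text{if }m>s,\\0&\text{if }m=s,\end{cases}
\qquad
\theta(s,m)=M(s-1,m-s)+\rho(s,m).
\]

\begin{lemma}\label{lem:decomp}
For every point $i$, with $T$ ranging over neighborhoods and $(s,m)$ over types,
\begin{equation}\label{eq:decomp}
\psi_i=\sum_{T\ni i}\theta(|T|,e(T))\,v(T)\;-\sum_{(s,m):\,m\ge i}\rho(s,m)\,C(s,m).
\end{equation}
\end{lemma}

Introduce a variable $\xi_i$ for each point and a variable $\alpha_{s,m}$ for each type, and let
\begin{equation}\label{eq:Phi}
\Phi(\xi,\alpha)=\sum_{T}\alpha_{|T|,e(T)}\,v(T)\,\xi^T .
\end{equation}
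At $\xi=(1,\dots,1)$ and $\alpha=\theta$, the derivative $\partial\Phi/\partial\xi_i$ is the first sum in \eqref{eq:decomp}, and $\partial\Phi/\partial\alpha_{s,m}=C(s,m)$. One gradient thus contains everything we need.

To stay within the integers, we scale $\theta$ and $\rho$ by $D=2^{n-1}$ for the Banzhaf value and by $D=n!$ for the Shapley value. For any other semivalue, the $2n$ coefficients are part of the input and the arithmetic takes place in a ring that contains them. Algorithm~\ref{alg:frame} is the resulting framework.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a straight-line program for $\Phi$; the coefficients $D\theta$ and $D\rho$}
Run the program at $\xi=(1,\dots,1)$ and $\alpha=D\theta$\;
By one backward pass, compute all $A_i=\partial\Phi/\partial\xi_i$ and all $C(s,m)=\partial\Phi/\partial\alpha_{s,m}$\;
By suffix sums, compute all $B_i=\sum_{(s,m):\,m\ge i}D\rho(s,m)\,C(s,m)$\;
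\Return{$D\psi_i=A_i-B_i$ for $i=1,\dots,n$}\;
\caption{Gradient framework for \knn{} values}
\label{alg:frame}
\end{algorithm}

\begin{lemma}\label{lem:frame}
If a straight-line program for $\Phi$ can be generated in $\ell$ steps, then Algorithm~\ref{alg:frame} is a ring algorithm that computes $D\psi_1,\dots,D\psi_n$ with $O(\ell+n)$ operations.
\end{lemma}

It remains to find a short program for $\Phi$.

\subsection{A divide-and-conquer DP algorithm}
\label{sec:basic}

Assign to each point a monomial $g_i$ of degree one in a variable $X$, possibly involving further variables. For an interval $I\subseteq[n]$ define
\[
P_I[g]=\sum_{\substack{T\subseteq I\\|T|\le k}}\xi^Tg^T,
\qquad
Q_I[g]=\sum_{\substack{T\subseteq I\\1\le|T|\le k}}\alpha_{k,\max T}\,\xi^Tg^T,
\]
where $\alpha_{k,m}=0$ for $m<k$. The polynomial $Q_I$ carries the farthest point of $T$ in its coefficients, so that this point need not be part of the state. For a single point, $P_{\{i\}}[g]=1+\xi_ig_i$ and $Q_{\{i\}}[g]=\alpha_{k,i}\xi_ig_i$.

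\begin{lemma}\label{lem:merge}
If $I$ is an interval $J$ followed by an interval $K$, then modulo $X^{k+1}$,
\begin{equation}\label{eq:merge}
P_I[g]=P_J[g]\,P_K[g],\qquad Q_I[g]=Q_J[g]+P_J[g]\,Q_K[g].
\end{equation}
\end{lemma}

We apply \eqref{eq:merge} along the \emph{dyadic tree}. For $0\le h\le\lceil\log n\rceil$, its level $h$ partitions $[n]$ into consecutive intervals of length $2^h$, the last of which may be shorter. Level $h$ has at most $2n/2^h$ intervals. A node with only one child copies the polynomials of that child. Each polynomial is stored as a table of coefficients. An entry of a table is a single register of the program and is never expanded in $\xi$ and $\alpha$.

The direct choice of monomials is $g_i=XZ^{a_i}$, so that $g^T=X^{|T|}Z^{a(T)}$. Writing brackets for the extraction of a coefficient, we get from \eqref{eq:game} and \eqref{eq:Phi} that
\begin{equation}\label{eq:root1}
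\Phi=\sum_{d>0}\Bigl([X^kZ^d]\,Q_{[n]}[g]+\sum_{s=1}^{k-1}\alpha_{s,n}\,[X^sZ^d]\,P_{[n]}[g]\Bigr).
\end{equation}

\begin{theorem}[Divide-and-conquer DP]\label{thm:basic}
For the game \eqref{eq:game} with arbitrary weights, a ring algorithm computes the exact Banzhaf values of all points with $O\bigl(n(W+\log k)\,\lambda(kW)\bigr)$ operations. The same holds for every semivalue.
\end{theorem}

\subsection{A near-linear time DP algorithm}
\label{sec:main}

In the algorithm above, even an interval of $k$ points can have a table of width $W$. With monotone weights, most of the entries of these tables are zero. If all weights of an interval are close to $b$, then the signed weight of a small subset is close to a multiple of $b$. We store that multiple and the remainder separately.

\subsubsection{Measuring weights from a local base}

For an integer $b$, let
\[
g^{(b)}_i=X\,Y^{\sigma_i}Z^{\sigma_i(w_i-b)},
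\qquad\text{so that}\qquad
\bigl(g^{(b)}\bigr)^T=X^{|T|}\,Y^{\sigma(T)}Z^{a(T)-b\,\sigma(T)} .
\]
The monomial $X^sY^jZ^d$ stands for sets of $s$ points with signed weight $jb+d$. For an interval $I$, define its \emph{base} $b_I$, its \emph{capacity} $\kappa_I$ and its \emph{spread} $\Delta_I$ by
\[
b_I=w_{\max I},\qquad \kappa_I=\min\{k,|I|\},\qquad
\Delta_I=\sum_{r=1}^{\kappa_I}\bigl(w_{\min I+r-1}-b_I\bigr).
\]
Node $I$ of the tree stores $\widehat P_I=P_I[g^{(b_I)}]$ and $\widehat Q_I=Q_I[g^{(b_I)}]$.

\begin{lemma}\label{lem:box}
Let the weights be monotone, and let $T\subseteq I$ with $|T|\le k$. The exponent vector of $(g^{(b_I)})^T$ lies in the box
\[
\mathcal B_I=[0,\kappa_I]\times[-\kappa_I,\kappa_I]\times[-\Delta_I,\Delta_I].
\]
\end{lemma}

The tables of $I$ therefore have $O(\kappa_I^2(\Delta_I+1))$ entries. A single spread can be of order $W$, but the intervals of one level share that amount.

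\begin{lemma}\label{lem:spread}
Let the weights be monotone. For every partition of $[n]$ into intervals, $\sum_I\Delta_I\le W$.
\end{lemma}

\subsubsection{Merging the tables}

Let $I$ have left child $J$ and right child $K$. Then $b_K=b_I$, so only the tables of $J$ need a change of base. The substitution $Y\mapsto YZ^{b_J-b_I}$ sends $g_i^{(b_J)}$ to $g_i^{(b_I)}$ for every $i$. On a table, it moves the entry at $(s,j,d)$ to
\begin{equation}\label{eq:rebase}
\bigl(s,\ j,\ d+j(b_J-b_I)\bigr).
\end{equation}
After this move, Lemma~\ref{lem:merge} applies with $g=g^{(b_I)}$. At the root the base is $w_n$, and so
\begin{equation}\label{eq:root2}
\Phi=\sum_{j,d:\ jw_n+d>0}\Bigl([X^kY^jZ^d]\,\widehat Q_{[n]}+\sum_{s=1}^{k-1}\alpha_{s,n}\,[X^sY^jZ^d]\,\widehat P_{[n]}\Bigr).
\end{equation}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{monotone weights $w_i$, signs $\sigma_i$, integer $k$; variables $\xi$ and $\alpha$}
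\For{$i=1$ \KwTo $n$}{
 $\widehat P_{\{i\}}\leftarrow1+\xi_iXY^{\sigma_i}$ and $\widehat Q_{\{i\}}\leftarrow\alpha_{k,i}\,\xi_iXY^{\sigma_i}$\;
}
\ForEach{node $I$ of the dyadic tree with two children $J<K$, from the bottom up}{
 Obtain $P'$ and $Q'$ from $\widehat P_J$ and $\widehat Q_J$ by the move \eqref{eq:rebase}\;
 $\widehat P_I\leftarrow P'\,\widehat P_K$ and $\widehat Q_I\leftarrow Q'+P'\,\widehat Q_K$, using Fact~\ref{fact:mult}\;
 Keep only the entries in $\mathcal B_I$\;
}
\Return{$\Phi$ as given by \eqref{eq:root2}}\;
\caption{Near-linear time program for $\Phi$}
\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} collects these steps, and Example~\ref{ex} in Appendix~\ref{app:example} traces them on four points. We can now state the main result.

\begin{theorem}[Near-linear time DP]\label{thm:main}
For the game \eqref{eq:game} with monotone weights, Algorithms~\ref{alg:frame} and~\ref{alg:main} form a deterministic ring algorithm that computes the exact Banzhaf values of all $n$ points with
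\[
O\bigl(nk\,\lambda(k)+k^2W\,\lambda(kW)\log n\bigr)=\tO(nk+k^2W)
\]
operations on $(n+1)$-bit integers. For fixed $k$ this is $O(n+W\log^2W\log\log W)$. The same number of operations suffices for the Shapley value and for every other semivalue.
\end{theorem}

Long integers are needed only because the exact values are long. At polynomial precision, the bound holds for ordinary running time.

\begin{corollary}\label{cor:word}
Fix $k$ and $c>0$. For the game \eqref{eq:game} with monotone weights, a word RAM computes all Banzhaf values and all Shapley values within additive error $n^{-c}$ in $O(n+W\log^2W\log\log W)$ time. In the same time it computes $\eta_1,\dots,\eta_n$ modulo a given integer $q\le n$.
\end{corollary}

\subsection{A linear time algorithm for unweighted \knn{} classifiers}

When all $w_i=1$ and all $\sigma_i=\pm1$, no tables are needed. A new point changes the vote of $k$ neighbors only if it displaces a point of the opposite sign and the remaining $k-1$ votes are split in one particular way. Bax~\cite{bax} used this observation for Shapley values. We record the Banzhaf version, for odd and even $k$.

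Let $n_m^+$ and $n_m^-$ be the numbers of positive and negative points in $[m]$. Put $u=\lfloor k/2\rfloor$ and $u'=k-1-u$.

\begin{theorem}[Unweighted \knn]\label{thm:unweighted}
For the unweighted classifier with two classes, if $\sigma_i=1$ then
\[
\eta_i=\sum_{0\le2j<k}\binom{n_n^+-1}{j}\binom{n_n^-}{j}
+\sum_{\substack{m>i\\ \sigma_m=-1}}2^{n-m}\binom{n^+_{m-1}-1}{u}\binom{n^-_{m-1}}{u'},
\]
and if $\sigma_i=-1$ then
\[
-\eta_i=\sum_{1\le2j+1<k}\binom{n_n^+}{j+1}\binom{n_n^--1}{j}
+\sum_{\substack{m>i\\ \sigma_m=1}}2^{n-m}\binom{n^+_{m-1}}{u}\binom{n^-_{m-1}-1}{u'} .
\]
All $n$ values can be computed with $O(n)$ arithmetic operations, including exact divisions, uniformly in $k$.
\end{theorem}

\section{Efficient computation of Banzhaf values for many classes}
\label{sec:multi}

We now treat the plurality vote with labels $0,1,\dots,c-1$, where $\ytest=0$. A table indexed by the total weights of all classes would have size exponential in $c$. We avoid it by conditioning on the total weight $t$ of the correct class. A neighborhood has value one exactly when $t\ge1$ and every other class has total weight less than $t$. Given $t$, the classes interact only through the bound $k$ on the number of points. Incorrect labels that no point carries can be discarded, so we may assume $c\le n+1$.

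Let $G_m^y(t)$ be the sum of $\xi^TX^{|T|}$ over the sets $T\subseteq\{i\le m:y_i=y\}$ with $|T|\le k$ that satisfy
\[
w(T)=t\quad\text{if }y=0,\qquad\qquad w(T)<t\quad\text{if }y\ne0 .
\]
Thus $G_0^0(t)=\ind\{t=0\}$, $G_0^y(t)=\ind\{t\ge1\}$ for $y\ne0$, and $G_m^y(t)=0$ for $t<0$. Passing from $m-1$ to $m$ changes only the class $y=y_m$. Splitting on whether $m\in T$ gives
\begin{equation}\label{eq:G}
G_m^y(t)=G_{m-1}^y(t)+\xi_mX\,G_{m-1}^y(t-w_m)\pmod{X^{k+1}} .
\end{equation}

\begin{lemma}\label{lem:multi}
Let $F_m=\sum_{t=1}^W\prod_{y=0}^{c-1}G_m^y(t)$, taken modulo $X^{k+1}$. Then
\[
\Phi=\sum_{m=k}^n\alpha_{k,m}\,[X^k](F_m-F_{m-1})+\sum_{s=1}^{k-1}\alpha_{s,n}\,[X^s]F_n .
\]
\end{lemma}

For each $t$ we keep the product over the classes in a balanced binary tree, so that a new point changes only one path of that tree.

\begin{theorem}[Plurality vote]\label{thm:multi}
For the plurality vote with $c$ classes and arbitrary weights, a ring algorithm computes the exact Banzhaf values of all points with $O\bigl(Wkn\,\lambda(k)\log(2c)\bigr)$ operations. The same holds for every semivalue.
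\end{theorem}

\section{Related work}
\label{sec:related}

\paragraph{Data Valuation.}
Shapley values were proposed for data valuation in~\cite{ghorbani,jia}. Wang and Jia~\cite{wangjia} argued for the Banzhaf value on grounds of robustness. The Beta Shapley values of Kwon and Zou~\cite{kwon} are semivalues, so our weighted algorithms apply to them too.

\paragraph{\knn-based Values.}
Jia et al.~\cite{jia} solved the unweighted soft-label case and treated the weighted case by enumerating neighborhoods. Bax~\cite{bax} gave recurrences for the Shapley values of the unweighted majority vote. Wang et al.~\cite{wang} gave a pseudo-polynomial DP for weighted hard-label Shapley values, and Zhang et al.~\cite{zhang} did so for Banzhaf values. The closest result to ours is that of Lyu and Peng~\cite{lyu}, who also treat regression and soft labels. Lemma~\ref{lem:decomp} is a form of the grouping by neighborhoods used in~\cite{jia} and in~\cite[Proposition~1]{lyu}. The algorithm of Lyu and Peng places no condition on the order of the weights. By Theorem~\ref{thm:lbnW}, its cost $nW$ is essentially optimal for ring algorithms of that generality.

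Karla\v{s} et al.~\cite{karlas} count the possible worlds of an unweighted \knn{} classifier over incomplete data, by a scan in distance order that maintains a tree of partial products. Sarpe et al.~\cite{sarpe} compute power indices of unweighted plurality votes by conditioning on the winning score. Section~\ref{sec:multi} combines these two ideas with weights and with Lemma~\ref{lem:frame}.

\paragraph{Cooperative Game Theory.}
Owen~\cite{owen} expressed values through derivatives of the multilinear extension. Abramovich et al.~\cite{abramovich} use gradient computations to obtain the values of all facts in a database query. For weighted voting games, Uno~\cite{uno} shares one DP among all players, and Kakimura and Terai~\cite{kakimura} use fast arithmetic on power series. In those games every member of a coalition votes, so the order of the players plays no role.

\paragraph{Subset Sum.}
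Koiliaris and Xu~\cite{koiliaris} compute the sums of small subsets of numbers from a short range. They record the cardinality, subtract a base, and split at the median, so that the lengths of the ranges add up on each level. Section~\ref{sec:main} builds on this idea. Our starting point is that \eqref{eq:mono} makes a split by weight also a split by distance, and hence compatible with the top-$k$ rule. We add the polynomial $Q_I$ for the farthest neighbor, a variable for the signs, and the bound in terms of $W$ in Lemma~\ref{lem:spread}. Our lower bounds start from a theorem of Abboud et al.~\cite{abboud}.

\section{Conclusion}
\label{sec:conclusion}

For every fixed $k$, the Banzhaf values of a weighted two-class \knn{} classifier can be computed with $\tO(n+W)$ operations. Under SETH, the exponents cannot be lowered for all fixed $k$, and the monotonicity of the weights is what separates this bound from $nW$.

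Three questions remain open. Our lower bounds do not determine the dependence on $k$, and we do not know whether $\tO(n+kW)$ is attainable. We also do not know whether the plurality vote with three or more classes admits a bound that is additive in $n$ and $W$. Finally, experiments are needed to find the weight resolution at which fast polynomial multiplication overtakes the direct table updates.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
By \eqref{eq:end} and $v(\emptyset)=0$, every set $S$ satisfies
\[
v(S)=\sum_Tv(T)\,\ind\{S\cap[e(T)]=T\}.
\]
Let $S$ contain each point other than $i$ independently with probability $p$, and let $T$ have type $(s,m)$. Then
\[
\Pr\bigl[(S\cup\{i\})\cap[m]=T\bigr]-\Pr\bigl[S\cap[m]=T\bigr]=
\begin{cases}
p^{s-1}(1-p)^{m-s}&\text{if }i\in T,\\
-p^{s}(1-p)^{m-s-1}&\text{if }i\in[m]\setminus T,\\
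0&\text{if }i>m.
\end{cases}
\]
The second case occurs only if $m>s$. Integrating against $\mu$ gives $\theta(s,m)-\rho(s,m)$, $-\rho(s,m)$ and $0$ in the three cases. In each case this equals $\theta(s,m)\ind\{i\in T\}-\rho(s,m)\ind\{i\le m\}$. Multiply by $v(T)$ and sum over $T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
The polynomial $\Phi$ is multilinear in $\xi$ and linear in $\alpha$. At the point used by the algorithm, $A_i$ is therefore $D$ times the first sum in \eqref{eq:decomp}, and $\partial\Phi/\partial\alpha_{s,m}=C(s,m)$. The output is correct by Lemma~\ref{lem:decomp}.

There are $2n$ variables, so Fact~\ref{fact:grad} gives the derivatives with $O(\ell+n)$ operations. The suffix sums take $O(n)$. The coefficients involve only moments $M(s,t)$ with $s+t+1=m\le n$. For the Banzhaf value, $D\,M(s,t)=2^{n-m}$. For the Shapley value, $D\,M(s,t)=s!\,t!\,(m+1)(m+2)\cdots n$. In both cases they follow from $O(n)$ multiplications.
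\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Each $T\subseteq I$ splits uniquely into $T_J=T\cap J$ and $T_K=T\cap K$, and $\xi^Tg^T$ is the product of the corresponding terms for the two parts. The degree of $g^T$ in $X$ is $|T|$, so reduction modulo $X^{k+1}$ discards exactly the sets with more than $k$ points. This proves the first identity. For the second, the nonempty sets with $T_K=\emptyset$ contribute $Q_J[g]$. All other nonempty sets have $\max T=\max T_K$ and contribute $P_J[g]\,Q_K[g]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Let $\kappa_I=\min\{k,|I|\}$, and let $W_I\le W$ be the sum of the $\kappa_I$ largest weights in $I$. The polynomials of $I$ and of its children have exponents in $[0,\kappa_I]\times[-W_I,W_I]$. This box has $V_I=(\kappa_I+1)(2W_I+1)$ points, so node $I$ costs $O(V_I\lambda(kW))$ by Fact~\ref{fact:mult}.

On a level with $2^h\ge k$, we have $\sum_IV_I\le(2n/2^h)\cdot6kW$. These levels contribute $O(nW)$ in total.

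The average of all weights is at most the average of the $k$ largest, so $w([n])\le nW/k$. On a level with $2^h<k$, we therefore have
\[
\sum_IV_I\le\sum_I2|I|\,(2W_I+1)\le4\cdot2^h\,\frac{nW}{k}+2n .
\]
These levels contribute $O(nW+n\log k)$ in total.

Evaluating \eqref{eq:root1} is linear in the size of the root tables. Lemma~\ref{lem:frame} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
We have $|\sigma(T)|\le|T|\le\kappa_I$. By \eqref{eq:mono}, the numbers $w_i-b_I$ for $i\in I$ are non-negative and non-increasing, and $\Delta_I$ is the sum of the $\kappa_I$ largest of them. Hence
\[
\Bigl|\sum_{i\in T}\sigma_i(w_i-b_I)\Bigr|\le\sum_{i\in T}(w_i-b_I)\le\Delta_I.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Fix $r\in[k]$. Let $I_1<\dots<I_f$ be the intervals of the partition that have at least $r$ elements, and let $u_j$ be the weight of the $r$-th element of $I_j$. The $r$-th element of $I_1$ has index at least $r$. So \eqref{eq:mono} gives
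\[
w_r\ge u_1\ge b_{I_1}\ge u_2\ge b_{I_2}\ge\dots\ge u_f\ge b_{I_f}\ge0 .
\]
Therefore $\sum_j(u_j-b_{I_j})\le w_r$, which is also true if $f=0$. The left side is the sum of the $r$-th terms of all the spreads. Summing over $r$ gives $\sum_I\Delta_I\le w_1+\dots+w_k=W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} We show by induction on the tree that the tables of $I$ hold $P_I[g^{(b_I)}]$ and $Q_I[g^{(b_I)}]$. At a leaf, $g_i^{(w_i)}=XY^{\sigma_i}$, which matches the initialization.

Let $I$ have children $J<K$, and put $g=g^{(b_I)}$. The move \eqref{eq:rebase} yields $P'=P_J[g]$ and $Q'=Q_J[g]$. Since $b_K=b_I$, the tables of $K$ hold $P_K[g]$ and $Q_K[g]$. By Lemma~\ref{lem:box}, all four polynomials are supported in $\mathcal B_I$. By Lemma~\ref{lem:merge}, the two results agree with $P_I[g]$ and $Q_I[g]$ in all terms of degree at most $k$ in $X$. These two polynomials are supported in $\mathcal B_I$, and $\mathcal B_I$ contains no exponent of higher degree in $X$. Restricting the results to $\mathcal B_I$ thus leaves exactly $P_I[g]$ and $Q_I[g]$.

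At the root, a set $T$ contributes to a monomial $X^sY^jZ^d$ with $s=|T|$ and $jw_n+d=a(T)$. So \eqref{eq:root2} sums $\xi^T$ over the neighborhoods with $v(T)=1$. The coefficient is $\alpha_{k,\max T}$ if $|T|=k$ and $\alpha_{|T|,n}$ otherwise, and the result is $\Phi$. The sequence of instructions depends only on $k$, $w$ and $\sigma$. Hence Algorithm~\ref{alg:main} generates a straight-line program in $\xi$ and $\alpha$.

\emph{Cost.} The box $\mathcal B_I$ has $O(\kappa_I^2(\Delta_I+1))$ points. Computing $\Delta_I$ takes $O(\kappa_I)$ steps. Moving a table and evaluating \eqref{eq:root2} are linear in the table sizes. Lemma~\ref{lem:spread} implies $\Delta_I\le W$. By Fact~\ref{fact:mult}, a node with $\Delta_I=0$ costs $O(\kappa_I^2\lambda(k))$, and a node with $\Delta_I\ge1$ costs $O(k^2\Delta_I\lambda(kW))$. Over the whole tree,
\[
\sum_I\kappa_I^2\le\sum_{h\ge0}\frac{2n}{2^h}\min\{k,2^h\}^2
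=2n\Bigl(\sum_{2^h\le k}2^h+\sum_{2^h>k}\frac{k^2}{2^h}\Bigr)\le8nk .
\]
Lemma~\ref{lem:spread}, applied to each level, gives $\sum_I\Delta_I\le W(\lceil\log n\rceil+1)$. The program is therefore generated in $O(nk\lambda(k)+k^2W\lambda(kW)\log n)$ steps, and Lemma~\ref{lem:frame} gives all values within the same bound. For Banzhaf values we work modulo $2^{n+1}$, as in Section~\ref{sec:model}.

Finally, let $k$ be fixed, so that the bound is $O(n+W\lambda(W)\log n)$. If $n\le W^2$, then $\log n\le2\log W$. Otherwise $W<\sqrt n$, and the second term is $O(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:word}]
For the residues, run the algorithm modulo $q$.

For the approximation, let $D$ be the least power of two with $D\ge2n^{k+c}$, and round each $D\theta(s,m)$ and $D\rho(s,m)$ down to an integer. The moments involved are $2^{1-m}$ for the Banzhaf value, and $s!/\bigl(m(m-1)\cdots(m-s)\bigr)$ with $s\le k$ for the Shapley value. Each rounded coefficient is therefore found in constant time.

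There are at most $n^k$ neighborhoods. By \eqref{eq:decomp}, the rounding changes each $\psi_i$ by at most $2n^k/D\le n^{-c}$. The outputs of Algorithm~\ref{alg:frame} are then integers of absolute value at most $2D$. We may thus run it modulo $8D$, which fits in $O(1)$ words.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unweighted}]
We count the sets $S\subseteq[n]\setminus\{i\}$ whose value changes when $i$ is added.

If $|S|<k$, no point is displaced. A positive $i$ raises the value exactly when $\sigma(S)=0$, and a negative $i$ lowers it exactly when $\sigma(S)=1$. No other change is possible. These sets give the first sum in each formula.

If $|S|\ge k$, let $m$ be the $k$-th smallest element of $S$. Nothing changes if $m<i$. If $m>i$, then $i$ replaces $m$. A set of $k$ points has value one exactly when at least $u+1$ of them are positive. So the value changes if and only if $\sigma_m=-\sigma_i$ and the other $k-1$ neighbors consist of $u$ positive and $u'$ negative points. The change is then $\sigma_i$. These $k-1$ points are chosen from $[m-1]\setminus\{i\}$, and the $n-m$ points beyond $m$ are unrestricted. This gives the second sum.

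In each formula, the first sum does not depend on $i$, and the second is a suffix sum of a sequence that does not depend on $i$. The binomial coefficients come from two columns and four rows of Pascal's triangle, with upper index at most $n$. Along a row or a column, each nonzero entry follows from the previous one by one multiplication and one exact division. The total cost is $O(n)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:multi}}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
A set $T\subseteq[m]$ splits uniquely into its classes. Modulo $X^{k+1}$, the product $\prod_yG_m^y(t)$ is therefore the sum of $\xi^TX^{|T|}$ over the sets $T\subseteq[m]$ of size at most $k$ in which class $0$ has weight $t$ and every other class has less. A set of size at most $k$ has $v(T)=1$ exactly when this holds for some $t\in[W]$, and that $t$ is unique. Hence
\[
F_m=\sum_{T\subseteq[m],\ |T|\le k}v(T)\,\xi^TX^{|T|}.
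\]
So $[X^k](F_m-F_{m-1})$ collects the neighborhoods of type $(k,m)$, and $[X^s]F_n$ collects those of type $(s,n)$ for $1\le s<k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
We store the current polynomials $G^y(t)$ for $0\le t\le W$. For each $t\in[W]$ we also keep a balanced binary tree with leaves $G^0(t),\dots,G^{c-1}(t)$. Each inner node holds the product of its children modulo $X^{k+1}$. Initialization costs $O(cWk\lambda(k))$, where $c\le n+1$.

For each $m$, the update \eqref{eq:G} costs $O(Wk)$ and changes one leaf of each tree. Recomputing the paths to the roots costs $O(Wk\lambda(k)\log(2c))$ by Fact~\ref{fact:mult}. Adding the roots gives $F_m$ at cost $O(Wk)$. With Lemma~\ref{lem:multi}, this is a straight-line program for $\Phi$ within the stated bound, and Lemma~\ref{lem:frame} applies.
\end{proof}

\subsection{Proofs of the hardness results}

We use the Direct-OR theorem for Subset Sum, in the case where the targets are linear in the number of instances.

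\begin{fact}[Abboud et al.~\cite{abboud}]\label{fact:or}
Assume SETH. For every $\varepsilon>0$ there is a $\delta>0$ such that the following problem cannot be solved in $O(N^{2-\varepsilon})$ time. Given $N$ Subset Sum instances, each with at most $\delta\log N$ positive integers and a positive target $O(N)$, decide whether at least one of them has a solution.
\end{fact}

Both reductions begin with the standard conversion of Subset Sum into a problem about sums of $r$ numbers.

\begin{lemma}\label{lem:items}
Fix an integer $r\ge1$. In $O(N^{\delta/r}\log N)$ time, one instance from Fact~\ref{fact:or} can be turned into a target $t^*=O(N)$ with $t^*\ge2$ and a list of items with sizes in $[t^*]$. The list has between $r$ and $2rN^{\delta/r}$ items. The solutions of the instance are in bijection with the sets of at most $r$ items of total size $t^*$, and each such set has exactly $r$ items.
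\end{lemma}

\begin{proof}
Let $t$ be the target and put $U=rt+1$. Split the integers into $r$ groups, possibly empty, of at most $\lceil(\delta\log N)/r\rceil$ integers each. For each group $j\in[r]$ and each of its subsets with sum $z\le t$, including the empty subset, create an item of size $z+U(r+1)^{j-1}$. Let
\[
t^*=t+U\sum_{j=1}^r(r+1)^{j-1}.
\]
The bounds on the time, the number of items and their sizes follow directly.

Consider at most $r$ items, of which $n_j$ come from group $j$. Their values $z$ sum to at most $rt<U$. So their total size is $t^*$ if and only if these values sum to $t$ and $\sum_jn_j(r+1)^{j-1}=\sum_j(r+1)^{j-1}$. Since every $n_j\le r$, the second condition means that every $n_j=1$. Choosing one item from each group so that the values sum to $t$ is the same as choosing a solution.
\end{proof}

In both proofs below we may assume $\varepsilon\le1/2$, and we take $\delta$ from Fact~\ref{fact:or} applied with $\varepsilon/2$. We describe a dataset by its sequence of signed weights. Any such sequence is realized by placing point $i$ at distance $i$ from the test point.

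\begin{proof}[Proof of Theorem~\ref{thm:lbW}]
Let $r=\lceil2c\delta/\varepsilon\rceil$ and $k=r+2$. Apply Lemma~\ref{lem:items} to each of the $N$ instances, and build one dataset for each. The first point is negative and has weight $t^*$. The items follow as positive points, in non-increasing order of size. The last point is positive and has weight $1$. The weights are monotone, $k\le n=O(N^{\delta/r})$, and $W\le kt^*=O(N)$.

Adding point $n$ to a set $S\subseteq[n-1]$ has no effect if $|S|\ge k$. If $|S|\le k-1=r+1$, it raises the value when $a(S)=0$ and has no effect otherwise. The empty set has $a(S)=0$. A nonempty set with $|S|\le r+1$ has $a(S)=0$ exactly when it consists of the first point and at most $r$ items of total size $t^*$. By Lemma~\ref{lem:items}, $\eta_n-1$ is the number of solutions of the instance.

An algorithm with running time $O(n^cW^{1-\varepsilon})$ would thus decide all $N$ instances in time
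\[
O\bigl(N^{1+\delta/r}\log N+N\cdot N^{c\delta/r}N^{1-\varepsilon}\bigr)=O(N^{2-\varepsilon/2}),
\]
contradicting Fact~\ref{fact:or}. An arithmetic operation on $O(n)$-bit integers takes $O(n^2)$ time, so the last claim follows by replacing $c$ with $c+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbnW}]
Let $r=\lceil4\delta/\varepsilon\rceil$ and $k=r+1$, and apply Lemma~\ref{lem:items} to all $N$ instances. Fix a prime $q>k$; it is odd. We build a single dataset from which the number of solutions of every instance can be read modulo $q$.

\emph{Construction.} Let $t_{\max}$ be the largest of the targets $t^*$. A \emph{veto} is a negative point of weight $kt_{\max}$. For each instance and each $\tau\in\{t^*-1,t^*\}$, append a block made of the following points, in this order:
\begin{enumerate}
\item one positive point for each item of the instance, with the size of the item as its weight;
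\item $q$ vetoes;
\item a \emph{probe}, which is a negative point of weight $\tau$;
\item $q$ vetoes;
\item $q-1$ further copies of each point from steps 1 and 3.
\end{enumerate}
In a complete block, the number of points with any given signed weight is a multiple of $q$. The dataset has $q\le n=O(qN^{1+\delta/r})$ and $W\le k^2t_{\max}=O(N)$.

\emph{Reading a count from two values.} A neighborhood that contains a veto has signed weight at most $-kt_{\max}+(k-1)t_{\max}<0$, so its value is zero. For a veto $i$, the first sum in \eqref{eq:decomp} therefore vanishes.

Let $m$ be the position of a probe from step 3. Then $k<m<n$, and the points $m-1$ and $m+1$ are vetoes. The only types with end $m-1$ or $m$ are $(k,m-1)$ and $(k,m)$. Moreover $C(k,m-1)=0$, since every neighborhood of that type contains a veto. Lemma~\ref{lem:decomp} gives
\begin{equation}\label{eq:probe}
\psi_{m+1}-\psi_{m-1}=\rho(k,m)\,C(k,m).
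\end{equation}
For the Banzhaf value, this reads $\eta_{m+1}-\eta_{m-1}=2^{n-m}C(k,m)$. Since $q$ is odd, task (a) reveals $C(k,m)$ modulo $q$. For the Shapley value,
\[
\rho(k,m)=\frac{k!}{m(m-1)\cdots(m-k)}\ge n^{-k-1}.
\]
Task (b) and \eqref{eq:probe} then determine the integer $C(k,m)$ within $2/n<1/2$, and hence exactly.

\emph{Earlier blocks cancel.} By definition, $C(k,m)$ counts the sets $T'\subseteq[m-1]$ with $|T'|=r$ and $a(T')>\tau$. That is,
\[
C(k,m)=\sum_{d>\tau}[X^rZ^d]\prod_{i<m}\bigl(1+XZ^{a_i}\bigr).
\]
For every integer $a$ we have $(1+XZ^a)^q\equiv1+X^qZ^{qa}\pmod q$. Since $q>r$, any $q$ equal factors can be deleted from the product without changing the coefficient of $X^r$ modulo $q$. This deletes all earlier blocks and the vetoes of step 2. Only step 1 of the current block remains.

Thus $C(k,m)$ is congruent modulo $q$ to the number of sets of $r$ items of the current instance with total size greater than $\tau$. Subtract the count for $\tau=t^*$ from the count for $\tau=t^*-1$. By Lemma~\ref{lem:items}, the result is the number of solutions of the instance modulo $q$.

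\emph{Combining the primes.} Repeat the construction for the first $\lfloor\delta\log N\rfloor+1$ primes greater than $k$. Each is $O(\log^2N)$, and their product exceeds $N^\delta$. An instance has at most $N^\delta$ solutions, so it has a solution exactly when one of its residues is nonzero.

If either task took $O((n+W)^{2-\varepsilon})$ time, the whole procedure would take
\[
O\Bigl(\log N\cdot\bigl(N^{1+\varepsilon/4}\log^2N\bigr)^{2-\varepsilon}\Bigr)=O(N^{2-\varepsilon/2})
\]
time, because $(1+\varepsilon/4)(2-\varepsilon)=2-\varepsilon/2-\varepsilon^2/4$. This contradicts Fact~\ref{fact:or}. Finally, a ring algorithm for $\eta_1,\dots,\eta_n$, run modulo $q$, solves task (a) in constant time per operation.
\end{proof}

\section{A worked example}
\label{app:example}

\begin{example}\label{ex}
We use the instance from~\cite[Example~A1]{zhang}, with $k=2$ and $a=(3,-2,1,-1)$. The children of the root are $J=\{1,2\}$, with base $2$, and $K=\{3,4\}$, with base $1$. They store
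\[
\widehat P_J=(1+\xi_1XYZ)(1+\xi_2XY^{-1}),\qquad
\widehat P_K=(1+\xi_3XY)(1+\xi_4XY^{-1}).
\]
The change of base $Y\mapsto YZ$ turns $\widehat P_J$ into $(1+\xi_1XYZ^2)(1+\xi_2XY^{-1}Z^{-1})$. After merging both pairs of tables, \eqref{eq:root2} gives
\[
\Phi=\alpha_{1,4}(\xi_1+\xi_3)+\alpha_{2,2}\,\xi_1\xi_2+\alpha_{2,3}\,\xi_1\xi_3+\alpha_{2,4}\,\xi_1\xi_4 .
\]
For the types $(1,4)$, $(2,2)$, $(2,3)$, $(2,4)$ and $D=8$, the Banzhaf coefficients are $D\theta=(2,4,4,2)$ and $D\rho=(1,0,2,1)$. The backward pass yields $A=(12,4,6,2)$ and $C=(2,1,1,1)$, and so $B=(5,5,5,3)$. Hence $\beta=(A-B)/8=(7,-1,1,-1)/8$, in agreement with~\cite{zhang}.
\end{example}

\end{document}
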